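# Energy Functions and the Period-Two Property in Infinite Neural Networks with Hölder Local Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite symmetric network with a continuous increasing transition function has a Lyapunov function, and the cycles of its parallel iteration have period at most two. We determine the graphs of bounded degree to which this theorem extends. For Hölder exponent $\alpha<1$, all cycles of all symmetric networks over a graph have period at most two if and only if the graph is $\frac{1+\alpha}{1-\alpha}$-parabolic. For $\alpha=1$ the exact condition is isoperimetric. For $\alpha\le1$, all trajectories approach period two in time average if and only if the graph is $(1+\alpha)$-parabolic. In particular, the theorem on cycles holds over $\mathbb Z^d$ exactly when $\alpha\ge(d-1)/(d+1)$.

## 1. Introduction

The period-two property goes back to Goles and Olivos [6], who proved it for finite symmetric threshold networks. Fogelman Soulié, Mejia, Goles and Martinez [2] extended it to continuous states by means of a Lyapunov function (see also [10]). Koiran [7] later proved convergence of the trajectories under mild additional hypotheses.

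In an infinite network the total energy is undefined, and energy arriving from far away may sustain an oscillation. For the majority rule, this is excluded if the graph grows slowly enough [5,11]. Tamuz and Tessler [13] show that this condition is not necessary and ask for an exact geometric one. For continuous states and continuous time, relaxation in time average is known in dimensions one and two [3,4,12]. We know of no necessary and sufficient condition on a general graph.

This paper gives such conditions for networks with continuous states and discrete time. They depend on the Hölder exponent $\alpha$ of the transition function, which plays no role in the finite theorem. Consider all symmetric networks of exponent $\alpha$ over a graph $G$.

1. For $0<\alpha<1$, all their cycles have period at most two if and only if $G$ is $\frac{1+\alpha}{1-\alpha}$-parabolic. For $\alpha=1$, the exact condition is that no bounded weight on $G$ satisfies a linear isoperimetric inequality.
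2. For $0<\alpha\le 1$, all their trajectories satisfy $|s_i(t+2)-s_i(t)|\to0$ in time average if and only if $G$ is $(1+\alpha)$-parabolic. For $\alpha=1$, this means that simple random walk on $G$ is recurrent.
3. The time average can be omitted if and only if $G$ is finite.

Section 2 fixes the notation and recalls earlier work. Section 3 proves sufficiency by localizing the energy of [2]. Section 4 proves necessity, using transition functions from the class considered in [2]. Section 5 treats lattices and the third statement.

## 2. Definitions

### 2.1 Automata networks over a graph

Let $G=(X,E)$ be a connected graph, finite or infinite, with degrees at most $\Delta$. Its vertices are called sites. A *symmetric network of exponent $\alpha\in(0,1]$ over $G$* consists of:

- a set $I$ of automata, where automaton $i$ is placed at a site $\pi(i)$, with a bounded number of automata per site;
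- bounded weights $w_{ik}=w_{ki}$, which vanish unless $\pi(i)$ and $\pi(k)$ are equal or adjacent;
- arbitrary real thresholds $b_i$;
- a nondecreasing function $f:\mathbb R\to[-1,1]$ with $|f(u)-f(u')|\le L|u-u'|^\alpha$ for some $L>0$.

The letters $c,C$ denote positive constants whose values may change from line to line.

### 2.2 Dynamics on automata networks

The parallel iteration on $[-1,1]^I$ is

$$s_i(t+1)=f(U_i(t)-b_i),\qquad U_i(t)=\sum_k w_{ik}s_k(t). \tag{2.1}$$

We write

$$v_i(t)=s_i(t+2)-s_i(t).$$

A *cycle* is a trajectory with $s(t+T)=s(t)$ for some $T\ge1$ and all $t$. It has period at most two exactly when $v=0$. A trajectory *relaxes* if

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T|v_i(t)|=0\qquad\text{for every }i. \tag{2.2}$$

Outside a set of times of density zero, a relaxing trajectory approaches the set of configurations of period at most two, in the product topology. Indeed, after numbering the automata, $\sum_i2^{-i}|v_i(t)|$ tends to zero in time average, hence along a set of density one. Compactness and the continuity of (2.1) then give the assertion.

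### 2.3 Parabolic graphs

For $p>1$ put

$$\mathcal E_p(\varphi)=\sum_{xy\in E}|\varphi(x)-\varphi(y)|^p .$$

The graph is *$p$-parabolic* [14] if, for each site $o$, there are finitely supported functions $\varphi:X\to[0,1]$ with $\varphi(o)=1$ and $\mathcal E_p(\varphi)$ arbitrarily small. Finite graphs are $p$-parabolic, and 2-parabolicity is recurrence of simple random walk. The lattice $\mathbb Z^d$ is $p$-parabolic if and only if $p\ge d$ [9].

For $K\subset X$, let $\partial K$ be the set of sites of $K$ with a neighbor outside $K$. For $q\ge1$, we call $G$ *$q$-expanding* if there are a bounded nonzero function $h\ge0$ and a constant $C$ such that

$$\sum_{x\in K}h(x)^q\le C\sum_{x\in\partial K}h(x)\qquad\text{for every finite }K. \tag{2.3}$$

Such a graph is infinite.

A *flow* is a function $J_{xy}=-J_{yx}$ on pairs of adjacent sites.

### 2.4 Lyapunov functions

#### 2.4.1 Continuous state, finite network

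In [2], $f$ is continuous, strictly increasing on an interval and constant on each side of it. Up to an additive constant, the Lyapunov function of that paper is

$$V(t)=\sum_i\big[s_i(t)U_i(t-1)-F_i(U_i(t-1))-F_i(U_i(t))\big],\qquad F_i(u)=\int_0^u f(y-b_i)\,dy. \tag{2.4}$$

Theorems 1 and 2 of [2] state that $V$ is nonincreasing and that cycles have period at most two.

#### 2.4.2 Discrete state, infinite network

Moran [11] proved that cycles of the majority rule have period at most two on graphs of bounded degree and subexponential growth. Ginosar and Holzman [5] proved, under a growth condition, that each state eventually has period at most two. The energy is made finite by weighting the edges, as explained in [13]. We borrow this idea. In those proofs a small change of weights leaves the dynamics unchanged, which fails for continuous states.

#### 2.4.3 Continuous state, continuous time

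Gallay and Slijepčević [3,4] study systems on $\mathbb R^d$ with a local energy balance in which the dissipation controls the square of the flux. They prove relaxation in time average for $d\le2$ and give counterexamples for $d\ge3$. Slijepčević [12] treats lattices.

The comparison of flux and dissipation in Section 3 follows their method. For $\alpha=1$ and $G=\mathbb Z$ or $\mathbb Z^2$, Theorem 3 below is a discrete-time counterpart of their results.

## 3. Parallel iterations: sufficient conditions

For $t\ge1$, define the energy of automaton $i$ by

$$\begin{aligned}e_i(t)={}&s_i(t)U_i(t-1)-F_i(U_i(t-1))-F_i(U_i(t))+\tfrac12R_i(t),\\ R_i(t)={}&s_i(t+1)U_i(t)-s_i(t)U_i(t+1).\end{aligned} \tag{3.1}$$

These numbers are uniformly bounded. The term $R_i$ is included so that the energy flux vanishes on cycles of period two.

**Theorem 1.** *Let $p=1+\alpha$, let $\varphi:X\to[0,1]$ have finite support, and put*

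$$\rho_i=\varphi(\pi(i))^p,\qquad V_\varphi(t)=\sum_i\rho_ie_i(t).$$

*Along every trajectory of a symmetric network of exponent $\alpha$,*

$$V_\varphi(t+1)-V_\varphi(t)\le-c\sum_i\rho_i|v_i(t)|^{1+1/\alpha}+C\,\mathcal E_p(\varphi), \tag{3.2}$$

*where $c$ and $C$ depend only on the network.*

**Proof.** Let

$$D_i(t)=\int_{U_i(t-1)}^{U_i(t+1)}\big[f(y-b_i)-s_i(t)\big]\,dy .$$

Between the two limits, the integrand passes monotonically from $0$ to $v_i(t)$. The interval has length at least $(|v_i(t)|/L)^{1/\alpha}$. Within distance $(|v_i(t)|/2L)^{1/\alpha}$ of $U_i(t+1)$, the integrand has modulus at least $|v_i(t)|/2$. Hence

$$D_i(t)\ge c\,|v_i(t)|^{1+1/\alpha}. \tag{3.3}$$

We have

$$F_i(U_i(t+1))-F_i(U_i(t-1))=D_i(t)+s_i(t)[U_i(t+1)-U_i(t-1)].$$

Therefore (3.1) gives $e_i(t+1)-e_i(t)=-D_i(t)+\frac12[R_i(t)+R_i(t+1)]$. Expanding the bracket,

$$\begin{aligned}e_i(t+1)-e_i(t)&=-D_i(t)+\sum_kj_{ik}(t),\\ j_{ik}(t)&=\tfrac12w_{ik}\big[v_i(t)s_k(t+1)-v_k(t)s_i(t+1)\big].\end{aligned} \tag{3.4}$$

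Since the weights are symmetric, $j_{ik}=-j_{ki}$ and

$$\sum_{i,k}\rho_ij_{ik}(t)=\tfrac12\sum_{i,k}w_{ik}(\rho_i-\rho_k)v_i(t)s_k(t+1). \tag{3.5}$$

For any conjugate exponents $p,q>1$, any $\varepsilon>0$, and $a,b\in[0,1]$, $u\in[0,2]$, we have

$$|a^p-b^p|\,u\le\varepsilon a^pu^q+C_{\varepsilon,p}|a-b|^p. \tag{3.6}$$

This follows from $|a^p-b^p|\le C(a^{p-1}|a-b|+|a-b|^p)$ and Young's inequality.

Apply (3.6) to each term of (3.5), with $q=1+1/\alpha$ and $u=|v_i(t)|$. For small $\varepsilon$, the first terms add up to at most $\frac12\sum_i\rho_iD_i(t)$, by (3.3). The second terms add up to at most $C\mathcal E_p(\varphi)$. This proves (3.2). ∎

**Remark 1.** Identity (3.4) and the inequality $D_i\ge0$ do not use the Hölder condition. In a finite network $\sum_iR_i=0$, so $\varphi=1$ recovers the function (2.4) and Theorem 1 of [2].

The next lemma is used in both directions of our equivalences. It is a variant of the classical flow criteria for nonparabolicity [8,14], with a divergence prescribed at every site.

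**Lemma 1.** *Let $\lambda\ge2\Delta$ be a power of 3.*

*(a) If $G$ is $q$-expanding, $q\ge1$, there are a constant $C$ and a function $\omega:X\to\{1,\frac13,\frac19,\dots\}$ with the following properties. Adjacent sites satisfy $\omega(x)\le\lambda\omega(y)$. For every function $\mu$ with $0\le\mu\le\omega^q$, there is a flow $J$ such that*

$$\sum_yJ_{xy}=\mu(x),\qquad |J_{xy}|\le C\min(\omega(x),\omega(y)). \tag{3.7}$$

*(b) If $p,q>1$ are conjugate, $G$ is $q$-expanding if and only if it is not $p$-parabolic.*

**Proof.** (a) Scale $h$ in (2.3) so that $h\le1$, and put

$$\tilde h(x)=\sup_y\lambda^{-\operatorname{dist}(x,y)}h(y).$$

Then $h\le\tilde h\le1$, $\tilde h>0$, and $\tilde h(x)\le\lambda\tilde h(y)$ for adjacent sites. A geodesic from $x\in K$ to a site outside $K$ meets $\partial K$. Thus

$$\tilde h(x)^q\le\sum_{y\in K}\lambda^{-\operatorname{dist}(x,y)}h(y)^q+\sum_{z\in\partial K}\lambda^{-\operatorname{dist}(x,z)}\tilde h(z).$$

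Since $\sum_x\lambda^{-\operatorname{dist}(x,y)}\le2$, summing over $x\in K$ shows that $\tilde h$ also satisfies (2.3).

Round $\tilde h$ down to a power of 3 to obtain $\omega$. The bound on ratios is preserved, and for finite $K$,

$$\sum_{x\in K}\mu(x)\le\sum_{x\in K}\omega(x)^q\le\sum_{\substack{xy\in E\\x\in K,\ y\notin K}}C\min(\omega(x),\omega(y)).$$

Give each edge the capacity appearing on the right. Give each site $x$ of a finite ball the supply $\mu(x)$, and merge the complement of the ball into a sink. By the max-flow min-cut theorem, some flow satisfies (3.7) in the ball. A pointwise limit along a subsequence of growing balls satisfies it everywhere.

(b) Suppose $G$ is $q$-expanding, and take $\mu=\omega^q$ in (a). For finitely supported $\varphi:X\to[0,1]$, summation by parts and (3.6) give

$$\sum_x\varphi(x)^p\omega(x)^q=\sum_{xy\in E}J_{xy}\big(\varphi(x)^p-\varphi(y)^p\big)\le\tfrac12\sum_x\varphi(x)^p\omega(x)^q+C\mathcal E_p(\varphi).$$

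So $\varphi(o)=1$ forces $\mathcal E_p(\varphi)\ge c\,\omega(o)^q$, and $G$ is not $p$-parabolic.

Conversely, suppose that parabolicity fails at $o$. Let $\varphi_n$ minimize $\mathcal E_p$ among functions equal to 1 at $o$ and supported in the ball of radius $n$ about $o$. By truncation we may assume $0\le\varphi_n\le1$. Consider the flow

$$\theta^n_{xy}=|\varphi_n(x)-\varphi_n(y)|^{p-1}\operatorname{sgn}(\varphi_n(x)-\varphi_n(y)).$$

By minimality, $\sum_y\theta^n_{xy}=0$ at every site $x\ne o$ of the ball. Summation by parts then gives $\sum_y\theta^n_{oy}=\mathcal E_p(\varphi_n)\ge c$.

Pass to pointwise limits $\varphi,\theta$ along a subsequence, and put $h(x)=\max_y|\theta_{xy}|$. Then $h\le1$, $h(o)>0$, and $(1-\varphi(x))\sum_y\theta_{xy}=0$ at every site. Summing this identity over a finite set $K$ gives

$$\sum_{\substack{xy\in E\\x,y\in K}}|\theta_{xy}|^q=\sum_{\substack{xy\in E\\x\in K,\ y\notin K}}(1-\varphi(x))\theta_{xy}\le\Delta\sum_{x\in\partial K}h(x).$$

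Hence (2.3) holds with $C=2\Delta+1$. ∎

**Theorem 2.** *Let $q=(1+\alpha)/(2\alpha)$, and suppose that $G$ is not $q$-expanding. Then every cycle of every symmetric network of exponent $\alpha$ over $G$ has period at most two.*

For $\alpha<1$, Lemma 1 shows that the hypothesis is $\frac{1+\alpha}{1-\alpha}$-parabolicity.

**Proof.** Let $T$ be an even period of the cycle, and put $u_i=\max_t|v_i(t)|^2\le4$.

Over one period, $v_i$ has sum zero on the even times and also on the odd times. In $\sum_{t=1}^Tv_i(t)s_k(t+1)$, we may therefore subtract from $s_k(t+1)$ its value at a fixed time of the same parity. The remainder has modulus at most $T\sqrt{u_k}$. Consequently

$$\Big|\sum_{t=1}^Tj_{ik}(t)\Big|\le T^2|w_{ik}|\sqrt{u_iu_k}. \tag{3.8}$$

Let $h(x)$ be the largest $u_i$ among the automata at $x$ and its neighbors, or 0 if there are none. Sum (3.4) over a period and over the automata placed in a finite set $K$. The energies cancel by periodicity, and the internal fluxes by antisymmetry. By (3.3) and (3.8),

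$$\sum_{\pi(i)\in K}u_i^q\le C\sum_{x\in\partial K}h(x),$$

where $C$ depends on $T$ but not on $K$.

For $x\in K\setminus\partial K$, the maximum defining $h(x)$ involves only automata placed in $K$, and each automaton is involved for at most $\Delta+1$ sites. On $\partial K$ we have $h^q\le4^{q-1}h$. Thus $h$ satisfies (2.3). Since $G$ is not $q$-expanding, $h=0$, and so $v=0$. ∎

**Theorem 3.** *In a symmetric network of exponent $\alpha$, with $p=1+\alpha$, every trajectory satisfies, for all $t_0,T\ge1$,*

$$\frac1T\sum_{t=t_0}^{t_0+T-1}|v_i(t)|^{1+1/\alpha}\le C\inf_\varphi\Big[\mathcal E_p(\varphi)+\frac1T\sum_x\varphi(x)^p\Big]. \tag{3.9}$$

*The infimum is over finitely supported $\varphi:X\to[0,1]$ with $\varphi(\pi(i))=1$. If $G$ is $(1+\alpha)$-parabolic, every trajectory relaxes, uniformly in the initial configuration.*

**Proof.** Sum (3.2) over $t$ and use $|V_\varphi|\le C\sum_x\varphi(x)^p$. This gives (3.9). If $G$ is $p$-parabolic, the right side tends to zero as $T\to\infty$, and Hölder's inequality gives (2.2). ∎

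## 4. Parallel iterations: necessary conditions

In both constructions, the flow of Lemma 1 carries energy from infinity to the sites where it is dissipated. In the first, $\omega$ is a squared amplitude. In the second, it is a frequency.

### 4.1 Cycles

Put $f_\alpha(u)=\operatorname{sgn}(u)\min(|u|,1)^\alpha$.

**Theorem 4.** *Let $q=(1+\alpha)/(2\alpha)$. If $G$ is $q$-expanding, some symmetric network over $G$ with transition function $f_\alpha$ and zero thresholds has a cycle of period four. Two automata per site suffice, and one suffices if $G$ is bipartite.*

**Proof.** Take $\omega$ and $J$ from Lemma 1 with $\mu=\omega^q$, and put $a_x=\sqrt{\omega(x)}$. Place automata $x^0,x^1$ at each site $x$. For each ordered pair of adjacent sites, join $x^0$ and $y^1$ with weight $J_{xy}/(a_xa_y)$. These weights are bounded by (3.7).

Let $\chi$ be the periodic sequence $1,1,-1,-1,\dots$, so that $\chi(t+2)=-\chi(t)$. Set

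$$s_{x^0}(t)=a_x\chi(t),\qquad s_{x^1}(t)=a_x\chi(t+1).$$

Since $2q-1=1/\alpha$, the inputs are

$$\begin{aligned}U_{x^0}(t)&=\frac{\chi(t+1)}{a_x}\sum_yJ_{xy}=a_x^{1/\alpha}\chi(t+1),\\ U_{x^1}(t)&=\frac{\chi(t)}{a_x}\sum_yJ_{yx}=a_x^{1/\alpha}\chi(t+2).\end{aligned}$$

Applying $f_\alpha$ gives the states at time $t+1$.

If $G$ is bipartite, keep only the automata $x^0$ on one class and $y^1$ on the other. They have no connections to the discarded automata. ∎

### 4.2 Trajectories that do not relax

We first need an automaton that can be switched in $r$ steps by an input of size only $O(r^{-1/\alpha})$.

**Lemma 2.** *For each $\alpha\in(0,1]$ there is an $\alpha$-Hölder function $g$, strictly increasing on $[-1,1]$, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with the following property. Put $g_k(u)=(-1)^kg((-1)^ku)$. For every odd $r\ge1$ there is $\delta$ with $0<\delta\le C_\alpha r^{-1/\alpha}$ such that the sequence*

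$$z_0=-1,\qquad z_{k+1}=g_k(z_k+\delta) \tag{4.1}$$

*satisfies $z_k=1$ for $k\ge r$, and $z_k+\delta\le z_{k+2}\le1$ for $0\le k<r$.*

**Proof.** Put $\beta=1/\alpha$. We construct an $\alpha$-Hölder increasing homeomorphism $g$ of $[-1,1]$ with two properties:

- (i) $g^{-1}(u)=-g(-u)$.
- (ii) For each $n\ge1$ there are points $-1=x_0\le\dots\le x_n=1$ such that, for every $j<n$,
$$\min\big(x_{j+1}-x_j,\ g(x_{j+1})-g(x_j)\big)\le C_0n^{-\beta}.$$

For $\alpha=1$ take the identity. In the first three steps we assume $\beta>1$.

*Step 1: a curve.* A *box of size $\ell$* is a closed axis-parallel rectangle with sides $\ell$ and $\ell^\beta$, in either orientation. Put $A=2/(1-2^{1-\beta})$. Start with one box of size $\ell_0$, where $\ell_0^{\beta-1}\le\min(1/4,1/A)$.

Replace a box of size $\ell$ by a chain of three children, joined at corners and running from its lower left corner to its upper right corner. The two outer children have the orientation of the parent and size $\ell'$. The middle child has the other orientation and size $\ell''$. The sizes must satisfy

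$$2\ell'+(\ell'')^\beta=\ell,\qquad 2(\ell')^\beta+\ell''=\ell^\beta .$$

Eliminate $\ell'$ using the first equation. The left side of the second is too small at $\ell''=0$ and too large at $\ell''=\ell^\beta$. So there is a solution, and it satisfies

$$0<\ell''\le\ell^\beta\le\ell/4,\qquad \ell/4\le\ell'\le\ell/2.$$

Repeat the replacement indefinitely. The nested chains intersect in a compact connected set $\Gamma$, totally ordered in the coordinatewise order.

*Step 2: regularity.* Let $P$ be the lower left or upper right corner of a box, and let $P'\ne P$ be a point of $\Gamma$ in that box. Among this box and its descendants with corner $P$, take the smallest containing $P'$. Let its size be $\ell$.

The point $P'$ lies beyond the child at $P$. The two coordinate differences of $P$ and $P'$ therefore lie in $[\ell/4,\ell]$ and in $[(\ell/4)^\beta,\ell^\beta]$. Each is at most 4 times the $\alpha$-th power of the other.

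Any two distinct points of $\Gamma$ lie in different children of some box. Inserting one or two common corners gives the same bound for them, with constant 12. Thus $\Gamma$ is the graph of an increasing homeomorphism which is $\alpha$-Hölder, as is its inverse.

*Step 3: counting boxes.* Given $0<\varepsilon<\ell_0$, stop dividing a box once its size is at most $\varepsilon$. The function $\Phi(\ell)=\ell+A\ell^\beta$ satisfies $\Phi(\ell)\le2\ell$ for $\ell\le\ell_0$, and

$$2\Phi(\ell')+\Phi(\ell'')\le\ell+2^{1-\beta}A\ell^\beta+2\ell^\beta=\Phi(\ell).$$

So the sizes in the stopped chain add up to at most $2\ell_0$. Every outer child in this chain has size at least $\varepsilon/4$, and every middle child is immediately preceded by an outer child. The chain therefore has at most $16\ell_0/\varepsilon$ boxes. Each has a side of length at most $\varepsilon^\beta$.

Place $\Gamma$ in a square of side $\ell_0+\ell_0^\beta$, starting at the lower left corner. It ends on the descending diagonal. Complete it by its reflection in that diagonal, and rescale the square to $[-1,1]^2$. The result is the graph of a function $g$ with properties (i) and (ii).

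*Step 4: switching.* Extend $g$ by constants. By (i), the maps $g_k$ are alternately $g$ and $g^{-1}$ on $[-1,1]$.

For $r=1$ take $\delta=2$. For $r=2n+1\ge3$, first try $\delta=C_0n^{-\beta}$. If $z_{2j}\ge x_j$, either alternative in (ii) gives $z_{2j+2}\ge x_{j+1}$. Hence $z_{r-1}+\delta>1$. For $\delta=0$ the same quantity equals $-1$. By continuity, some intermediate $\delta>0$ satisfies

$$z_{r-1}+\delta=1.$$

Then $z_k=1$ for $k\ge r$. If $z_k+\delta\ge1$ for some $k<r-1$, we would have $z_{r-1}=1$, which is false. Thus $z_k+\delta\le1$ for all $k<r$, and

$$z_{k+2}\ge g_{k+1}(g_k(z_k+\delta))=z_k+\delta.\qquad∎$$

**Theorem 5.** *If $G$ is not $(1+\alpha)$-parabolic, some symmetric network over $G$, with transition function $g$ and zero thresholds, has a trajectory with the following properties.*

1. *The state of every automaton is periodic, with least period greater than two.*
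2. *For every site $x$ there is $\delta_x>0$ such that $\max_{\pi(i)=x}|v_i(t)|\ge\delta_x$ at all times.*

*In particular, the trajectory does not relax, and its closure contains no configuration of period at most two.*

**Proof.** Each site will carry a twisted ring whose automata switch one after another, as in the Johnson counter of digital electronics. Adjacent rings run at different speeds and exchange energy.

*Step 1: the weights.* Apply Lemma 1 with $q=1+1/\alpha$. The number $r_x=1/\omega(x)$ is an odd integer. Let $\delta_x$ and $z^x_k$ be given by Lemma 2 for $r=r_x$. Since $\delta_x/r_x\le C\omega(x)^q$, a multiple of a flow from Lemma 1 satisfies

$$r_x\sum_yJ_{xy}=\delta_x,\qquad |r_xJ_{xy}|\le C. \tag{4.2}$$

Let $M=4\lambda+1$. Give site $x$ the variables $\sigma_{x,0},\dots,\sigma_{x,M-1}$, and extend the notation to all integer indices by $\sigma_{x,a+M}=-\sigma_{x,a}$. Put

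$$\Lambda_{x,a}=\tfrac12(\sigma_{x,a-1}-\sigma_{x,a}).$$

Define $\psi:\mathbb Z\to\mathbb Z$ by $\psi(n)=n$ for $|n|\le2\lambda$ and $\psi(n+M)=-\psi(n)$.

Write each edge once as $xy$, with $r_y=mr_x$ and $m\in\{1,3,9,\dots,\lambda\}$. Consider the quadratic forms

$$\begin{aligned}Q_x&=\sum_{a\bmod M}\big(\tfrac12\sigma_{x,a}^2+\kappa\,\sigma_{x,a}\sigma_{x,a+1}\big),\\ Q_{xy}&=2r_xJ_{xy}\sum_{a,b\bmod M}\psi(a-mb)\Lambda_{x,a}\Lambda_{y,b}.\end{aligned}$$

The summands are $M$-periodic in each index, because $m$ is odd. The derivative of the formal sum of all these forms with respect to $\sigma_{x,a}$ is

$$B_{x,a}=\sigma_{x,a}+\kappa(\sigma_{x,a-1}+\sigma_{x,a+1})+H_{x,a}, \tag{4.3}$$

where $H_{x,a}$ comes from the edges at $x$.

By (4.2), $H$ is uniformly bounded when all variables lie in $[-1,1]$, and it does not depend on $\kappa$. Fix $\kappa\ge1$ with $2\kappa\ge\sup|H|$. On the indices $0,\dots,M-1$ we have $B=\tilde W\sigma$, where $\tilde W$ is symmetric, has bounded entries, and joins only equal or adjacent sites.

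*Step 2: the trajectory.* At time $t=ar_x+k$, with $0\le k<r_x$, set

$$\sigma_{x,a}(t)=z^x_k,\qquad \sigma_{x,a'}(t)=-1\quad(a<a'<a+M). \tag{4.4}$$

Thus $\sigma_{x,a'}(t)=1$ for $a-M<a'<a$. Among $\Lambda_{x,a},\dots,\Lambda_{x,a+M-1}$, the first two add up to 1 and the others vanish.

*Step 3: inputs from adjacent rings.* Take an edge with $r_y=mr_x$. Let $a=\lfloor t/r_x\rfloor$ and $b=\lfloor t/r_y\rfloor$, so that $0\le a-mb\le m-1$. At time $t$,

$$\begin{aligned}\frac{\partial Q_{xy}}{\partial\sigma_{x,a'}}&=r_xJ_{xy}\sum_{b'=b}^{b+1}\big[\psi(a'+1-mb')-\psi(a'-mb')\big]\Lambda_{y,b'},\\ \frac{\partial Q_{xy}}{\partial\sigma_{y,b'}}&=r_xJ_{xy}\sum_{a'=a}^{a+1}\big[\psi(a'-mb'-m)-\psi(a'-mb')\big]\Lambda_{x,a'}.\end{aligned}$$

Take $|a'-a|\le1$ in the first formula and $|b'-b|\le1$ in the second. All arguments of $\psi$ then lie in $[-2m,2m]$, where $\psi$ is the identity. The two derivatives equal $r_xJ_{xy}$ and $-mr_xJ_{xy}=r_yJ_{yx}$. By (4.2), every site therefore satisfies

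$$H_{x,a'}(t)=\delta_x\qquad\text{when }\big|a'-\lfloor t/r_x\rfloor\big|\le1. \tag{4.5}$$

*Step 4: the update rule.* We claim that, for all $a'$,

$$\sigma_{x,a'}(t+1)=g_{t+a'}\big(B_{x,a'}(t)\big). \tag{4.6}$$

Both sides change sign when $a'$ increases by $M$, since $M$ is odd and $g_{j+1}(-u)=-g_j(u)$. It is enough to check $M$ consecutive indices. Write $t=ar_x+k$ and $z=z^x_k$, and use (4.3)–(4.5).

- For $a'=a-1$, the input is $1+\kappa(1+z)+\delta_x\ge1$. The state remains $1$.
- For $a'=a$, the input is $z+\delta_x$. Since $r_x$ is odd, $t+a\equiv k\pmod 2$. The new state is $z^x_{k+1}$, by (4.1).
- For $a'=a+1$, the input is $-1+\kappa(z-1)+\delta_x\le-1$, because $z\le1-\delta_x$. The state remains $-1$.
- For $a+2\le a'\le a+M-2$, the input is $-1-2\kappa+H_{x,a'}\le-1$. The state remains $-1$.

These values agree with (4.4) at time $t+1$. This includes the case $k+1=r_x$, because $z^x_{r_x}=1$ and $z^x_0=-1$.

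*Step 5: removing the alternation.* For $0\le a,b<M$ define

$$s_{x,a}(t)=(-1)^{t+a+1}\sigma_{x,a}(t),\qquad w_{(x,a),(y,b)}=(-1)^{a+b+1}\tilde w_{(x,a),(y,b)}.$$

These weights are symmetric and bounded, and $U_{x,a}(t)=(-1)^{t+a}B_{x,a}(t)$. Equation (4.6) becomes $s_{x,a}(t+1)=g(U_{x,a}(t))$, which is (2.1).

Since $\sigma_{x,a}(t+Mr_x)=-\sigma_{x,a}(t)$ and $Mr_x$ is odd, every automaton at $x$ has period $Mr_x$. At time $t=ar_x+k$, the automaton $i=(x,a\bmod M)$ satisfies

$$|v_i(t)|=z^x_{k+2}-z^x_k\ge\delta_x.$$

Every automaton at $x$ takes this role in turn, which proves both assertions. ∎

Lemma 1 and Theorems 2–5 together give the main result.

**Corollary 1.** *Let $G$ be connected and of bounded degree. Consider all symmetric networks of exponent $\alpha$ over $G$.*

*(a) For $0<\alpha<1$, all their cycles have period at most two if and only if $G$ is $\frac{1+\alpha}{1-\alpha}$-parabolic. For $\alpha=1$, this holds if and only if $G$ is not 1-expanding.*

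*(b) For $0<\alpha\le1$, all their trajectories relax if and only if $G$ is $(1+\alpha)$-parabolic.*

## 5. Examples

**Corollary 2.** *For the symmetric networks of exponent $\alpha$ over $\mathbb Z^d$, all cycles have period at most two if and only if*

$$\alpha\ge\frac{d-1}{d+1}.$$

*Below this value, period four occurs with one automaton per site and nearest-neighbor connections. All trajectories relax if and only if $d=1$, or $d=2$ and $\alpha=1$.*

**Proof.** The lattice is bipartite, and it is $p$-parabolic exactly when $p\ge d$. Apply Corollary 1 and Theorem 4. For cycles with $\alpha=1$, note that a bounded Lipschitz function is Hölder with every smaller exponent. ∎

Thus continuity of $f$, which suffices in [2], no longer suffices in the plane, where the critical exponent is $1/3$.

**Remark 2.** Applying (2.3) to balls shows that a 1-expanding graph has exponential growth. Growth alone does not decide our conditions, however. Attach a finite binary tree of depth $n$ to the $n$-th site of a ray. This graph grows exponentially. It is nevertheless $p$-parabolic for every $p>1$, as one sees from functions $\varphi$ that are constant on each attached tree. Both conclusions of Corollary 1 hold on it for every $\alpha$.

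The last example shows that the time average in Theorem 3 is needed. Its mechanism is the coarsening of interfaces, known for parabolic equations [1].

**Theorem 6.** *For each $\alpha\in(0,1]$, the convergence $v_i(t)\to0$ holds for all automata and all trajectories of all symmetric networks of exponent $\alpha$ over $G$ if and only if $G$ is finite.*

**Proof.** If $G$ is finite, (3.2) with $\varphi=1$ gives $\sum_t|v_i(t)|^{1+1/\alpha}<\infty$.

If $G$ is infinite, place automata $0,1,2,\dots$ along an infinite simple path. Use the function $f_1$, zero thresholds, and

$$w_{nn}=1,\qquad w_{n,n+1}=w_{n+1,n}=c_n=4-2^{1-n}.$$

Put $c_{-1}=0$ and $\varepsilon_n=c_n-c_{n-1}=2^{1-n}$. Conditions on negative indices below are void.

An automaton $n$ in state $\pm1$ keeps that state as long as automaton $n+1$ agrees with it. If $s_{n+1}=1$ and $s_{n-2}=s_{n-1}=s_n=-1$, then $s_n$ rises by $\varepsilon_n$ per step and reaches 1 after $2^n$ steps. Until then, automaton $n-1$ stays at $-1$, because

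$$c_{n-1}(1-\varepsilon_n)-c_{n-2}=(2-c_{n-1})\varepsilon_n\le0\qquad(n\ge1).$$

The same holds with all signs reversed.

Start from $s_n(0)=(-1)^{\lfloor n/3\rfloor}$. The $k$-th interface takes $2^{3k-1}$ steps to cross automaton $3k-1$. By induction, all earlier interfaces have disappeared by then. It travels on to the origin and reverses automaton 0 in one step, at time $8^k-1$, before the next interface has crossed its first automaton. Hence $|v_0(t)|=2$ infinitely often. ∎

## 6. Conclusion

On a finite network, one Lyapunov function bounds the periods of cycles and forces $s(t+2)-s(t)$ to tend to zero, whatever the regularity of the transition function. On infinite graphs these conclusions separate. The bound on periods is governed by the exponent $\frac{1+\alpha}{1-\alpha}$. The convergence survives only in time average, and is governed by the exponent $1+\alpha$.

Our equivalences concern the whole class of networks of a given exponent over a graph. They do not answer the question of [13] for the majority rule itself. We also leave open whether Theorem 5 holds with one automaton per site, and whether its Lipschitz case holds with a prescribed analytic sigmoid such as $\tanh$.

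## References

[1] J.-P. Eckmann and J. Rougemont, "Coarsening by Ginzburg–Landau dynamics," *Comm. Math. Phys.*, **199** (1998) 441–470.

[2] F. Fogelman Soulié, C. Mejia, E. Goles, and S. Martinez, "Energy functions in neural networks with continuous local functions," *Complex Systems*, **3** (1989) 269–293.

[3] Th. Gallay and S. Slijepčević, "Energy flow in formally gradient partial differential equations on unbounded domains," *J. Dynam. Differential Equations*, **13** (2001) 757–789.

[4] Th. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," *J. Dynam. Differential Equations*, **27** (2015); arXiv:1212.1573.

[5] Y. Ginosar and R. Holzman, "The majority action on infinite graphs: strings and puppets," *Discrete Math.*, **215** (2000) 59–71.

[6] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, **30** (1980) 187–189.

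[7] P. Koiran, "Dynamics of discrete time, continuous state Hopfield networks," *Neural Computation*, **6** (1994) 459–468.

[8] T. Lyons, "A simple criterion for transience of a reversible Markov chain," *Ann. Probab.*, **11** (1983) 393–402.

[9] F.-Y. Maeda, "A remark on parabolic index of infinite networks," *Hiroshima Math. J.*, **7** (1977) 147–152.

[10] C.M. Marcus and R.M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, **40** (1989) 501–504.

[11] G. Moran, "On the period-two-property of the majority operator in infinite graphs," *Trans. Amer. Math. Soc.*, **347** (1995) 1649–1667.

[12] S. Slijepčević, "The energy flow of discrete extended gradient systems," *Nonlinearity*, **26** (2013) 2051; arXiv:1301.3304.

[13] O. Tamuz and R.J. Tessler, "Majority dynamics and the retention of information," *Israel J. Math.*, **206** (2015); arXiv:1307.4035.

[14] M. Yamasaki, "Parabolic and hyperbolic infinite networks," *Hiroshima Math. J.*, **7** (1977) 135–146.
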